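# Hankel Rank of Binary Shapes via Covers by Points and Rational Lines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structured low-rank methods reconstruct a binary shape by minimizing the rank $\varrho$ of a Hankel matrix built from the discrete Fourier transform (DFT) of its gradient. In this paper, we determine what this rank measures. Let $\kappa$ be the least cost of covering the edge pixels by single pixels, lines of rational slope, or the whole plane. For every binary image, with the DFT in standard order and a $d_1\times d_2$ window of at most half the image size in each direction, we prove that $\varrho\le\kappa\le\varrho+23\varrho^2/(d_1d_2)$. The order of the error term is optimal. Thus, the rank reduction known for curved algebraic edges in the continuous domain does not survive pixelation. We further show that rank and cover cost agree up to a dimensional constant for every rational-valued array with odd side lengths, for the centered DFT and cubic windows up to the balanced size. As an application, we obtain a deterministic recovery guarantee from noiseless uniform samples under bandlimited blur. All results concern the exact rank.**

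***Index Terms*—Binary shape, Hankel structure, Hilbert function, torsion points.**

## I. Introduction

A binary shape is described by its edges, which usually occupy a small part of the image plane. Razavikia, Amini and Daei [1] exploit this by arranging the DFT of the image gradient in a block Hankel matrix. They then seek, through a convex relaxation, the binary image of least rank that fits the blurred samples. The rank therefore decides which shapes count as simple. In this paper, we ask which pixelated shapes have low rank, and how the rank can be read from the picture.

Two sources of low rank are known. The first is sparsity: $r$ edge pixels give rank at most $r$ [2]. A converse is quoted in [1] from [3], but it cannot hold for arbitrary real arrays. A spike between grid points gives rank one, although its inverse DFT has full support.

The second is an algebraic boundary. For continuous-domain images whose edges lie on a fixed trigonometric curve, the rank grows only linearly with the side of the window [4], [5]. It is suggested in [1, Remark 1] that the degree of the curve also governs the rank of discrete shapes.

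Pixels, however, correspond to pairs of roots of unity, and few such points lie on a curve unless it contains a line of rational slope [6]. The closest earlier use of this fact is due to Cohen [7]. In proving a fractal uncertainty principle, he constructs a polynomial of degree $\mathcal O(\sqrt r)$ that vanishes on $r$ given grid points except for a nonempty collinear subset. Li and Zhang [8] treat the higher-dimensional principle, and also work with the rank of a box of monomials on a torsion coset. In a different direction, the arithmetic of roots of unity gives uniqueness of binary images from partial DFT data for special grid sizes [9].

### A. Contributions

Our main result (Theorem 1) is a geometric formula for the rank, with an error term of optimal order. For an $n\times n$ shape with $\mathcal O(n)$ edge pixels and the half-size window used in [1], it gives the rank up to an additive constant. No separation, genericity or smoothness is assumed.

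Our second main result (Theorem 3) shows that quantization alone excludes off-grid explanations of low rank. It applies to all rational-valued arrays with odd side lengths, in any dimension, when the DFT is centered. For balanced windows on cubic grids, it proves that low rank is equivalent to sparsity.

We also find, up to a constant, the window size at which the rank reaches the number of edge pixels (Theorem 2). This can be viewed as a refinement of Cohen's construction. It replaces the separation condition of the multivariate Prony method [10] by a count along lines, and leads to a recovery guarantee for uniform sampling (Theorem 4).

### B. Notation

Indices start at zero, and $u_+=\max\{u,0\}$. We identify the pixel $(a_1,\dots,a_D)$ of an $N_1\times\dots\times N_D$ array with the point
$$t=(e^{-2\pi \mathrm j a_1/N_1},\dots,e^{-2\pi \mathrm j a_D/N_D})$$
of the torus $(\mathbb C^*)^D$, and call the set of these points $G$. A *torsion point* is a point whose coordinates are roots of unity. For $D=2$ we write $t=(z,w)$. The DFT of $x:G\to\mathbb C$ is $\hat x[k]=\sum_{t\in G}x(t)t^k$.

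For $\boldsymbol d=(d_1,\dots,d_D)$, let $V_{\boldsymbol d}$ be the space of polynomials of degree less than $d_\nu$ in the $\nu$th variable. The subspace vanishing on a set $Z$ is $K_Z(\boldsymbol d)$, and its codimension is $h_Z(\boldsymbol d)$. A scalar $d$ stands for $(d,\dots,d)$. For subsets of the torus,
$$h_{Z\cup Z'}\le h_Z+h_{Z'},\qquad h_Z(e)\le\lceil e/d\rceil^D\,h_Z(d).\tag{1}$$
The second inequality follows by covering one box of exponents with translates of the other.

### C. Organization of the paper

In Section II, we describe the Hankel structure and define covers. The rank formulas are stated in Section III and applied to sampling in Section IV. Section V concludes the paper, and the proofs are given in the appendices.

## II. Shape Images and Rational Covers

### A. Block Hankel Structure

The Hankel matrix of an array $x$ with window $\boldsymbol d$ is
$$\big(\hat x[k+l]\big)_{k,l},\qquad 0\le k_\nu<d_\nu,\quad o_\nu\le l_\nu\le o_\nu+N_\nu-d_\nu .$$
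Here $o_\nu=0$ for the *standard* DFT, and $o_\nu=-\lfloor N_\nu/2\rfloor$ for the *centered* DFT. We denote its rank by $\varrho$, the support of $x$ by $S$, and $|S|$ by $r$. The coefficients of $f\in V_{\boldsymbol d}$ form a left null vector if and only if
$$\sum_{t\in G}x(t)f(t)t^l=0\quad\text{for every column index }l.\tag{2}$$
Hence $\varrho\le h_S(\boldsymbol d)$.

For an $n_1\times n_2$ image $\boldsymbol I$, we follow [1] and use the $2n_1\times2n_2$ array
$$x=\mathcal W(\boldsymbol I)=\begin{bmatrix}\boldsymbol{DI}&\boldsymbol 0\\ \boldsymbol 0&\boldsymbol{ID}^{\mathrm T}\end{bmatrix}.\tag{3}$$
Its diagonal blocks have entries $I[a,b]-I[a+1,b]$ and $I[a,b]-I[a,b+1]$, where $I$ is extended by zero. We then call $S$ the set of edge pixels.

### B. Covers

**Definition 1.** (*Rational flat*) A rational flat is a translate of a connected algebraic subgroup of $(\mathbb C^*)^D$ by a torsion point (also called a torsion coset). The cost of a flat $T$ is $h_T(\boldsymbol d)$.

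In the plane, there are three kinds of flats:

- A torsion point costs $1$.
- The whole torus costs $d_1d_2$.
- A *rational line* $L=\{z^pw^q=\zeta\}$, with $\gcd(p,q)=1$ and $\zeta$ a root of unity, costs
$$d_1d_2-(d_1-|p|)_+(d_2-|q|)_+\le |p|d_2+|q|d_1.\tag{4}$$

In pixel coordinates, $L$ is the periodic straight line $pa/N_1+qb/N_2\equiv\text{const}\pmod 1$. We call $|p|+|q|$ its *height*.

**Definition 2.** (*Cover number*) The cover number $\kappa$ is the least total cost of a family of rational flats whose union contains $S$.

By (1), we always have
$$\varrho\le h_S(\boldsymbol d)\le\kappa\le\min\{r,\ d_1\cdots d_D\}.\tag{5}$$

## III. Rank of the Hankel Matrix

### A. Binary Shapes

**Theorem 1.** *Let $\boldsymbol I\in\{0,1\}^{n_1\times n_2}$, let $x=\mathcal W(\boldsymbol I)$, and use the standard DFT with $d_\nu\le n_\nu/2$. Then*
$$\varrho\le\kappa\le\varrho+23\,\frac{\varrho^2}{d_1d_2}.\tag{6}$$

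**Remark 1.** If $\kappa<d_1d_2$, the proof does not use the values of $x$. In that case, (6) holds for arbitrary gray levels. It then also holds for the centered DFT, since centering only modulates $x$.

**Remark 2.** The constant $23$ cannot be replaced by any number below $1/4$. Let $d_1=d_2=d$, and let $k\le d/2$ be positive and even. Take $\boldsymbol I=\boldsymbol{uu}^{\mathrm T}$, where $\boldsymbol u$ is the indicator of $k/2$ separated interior intervals of total length at least $d^2$. Then $S$ lies on $k$ rows and $k$ columns, with at least $d^2$ points on each. By Lemma 3 in Appendix A, $\varrho=d^2-(d-k)^2$.

Any other flat costs at least $d^2$, or at least the number of points it shares with a given row or column. A cover that omits one of the $2k$ lines therefore costs at least $d^2$. Hence $\kappa=2kd$ and $\kappa-\varrho=k^2\ge\varrho^2/(4d^2)$.

To describe when the rank equals the sparsity, define
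$$\ell=\max_{L}\frac{|S\cap L|}{\text{height of }L},$$
where $L$ ranges over the rational lines.

**Theorem 2.** *Let $S$ be a set of $r\ge1$ torsion points in the plane, and let $m^*$ be the least $m$ with $h_S(m)=r$. Then*
$$\max\{\ell,\sqrt r\}\le m^*\le \ell+4\sqrt r .$$
*In the setting of Theorem 1, $\varrho=r$ whenever $d_1,d_2\ge\ell+4\sqrt r$.*

**Corollary 1.** *Let $\mathcal B\subset(0,1)^2$ be a convex body with $C^2$ boundary of positive curvature, and let $\boldsymbol I$ be the $n\times n$ indicator of the integer points in $n\mathcal B$. Then $r=\Theta(n)$ and $\ell=\mathcal O(\sqrt n)$. There are $c,C>0$ such that, for all large $n$, the standard DFT and a $d\times d$ window give*
$$\varrho=\begin{cases}d^2,& d\le c\sqrt n,\\ r,& C\sqrt n\le d\le n/2.\end{cases}$$

**Remark 3.** Corollary 1 applies to the shape $\cos2\pi\xi+\cos2\pi\eta\le-3/2$. The continuous-domain matrix of this shape has rank at most $4d-4$ for $d\ge3$ [5, Theorem 1]. In both ranges above, its pixelated version has the largest rank allowed by (5).

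### B. Quantized Arrays

Theorem 1 uses the zero blocks in (3). The next result needs no such structure, so it applies to any sparsifying transform with rational output of odd size.

**Theorem 3.** *Let $x$ be a rational-valued array with odd side lengths $N_1,\dots,N_D$, and use the centered DFT.*

*(a) If $2\cdot3^D(d_\nu-1)<N_\nu$ for all $\nu$, then $\varrho=h_S(\boldsymbol d)$, so the rank depends only on the support. If moreover $D=2$, then (6) holds.*

*(b) If $d_1=\dots=d_D=d$ and $d\le(N_\nu+1)/2$ for all $\nu$, then $\varrho\le\kappa\le C_D\,\varrho$, where $C_D$ depends only on $D$.*

**Remark 4.** On a cubic grid of odd side $N$ with the balanced window $d=(N+1)/2$, (1) gives $r=h_S(N)\le2^D\kappa$. Thus $\varrho\le r\le 2^DC_D\varrho$. The hypotheses cannot simply be dropped. Rank one and full support occur together for an off-grid spike, for a checkerboard of even size with the centered DFT, and for a constant array with the standard DFT.

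## IV. Recovery From Blurred Samples

As in [1], we observe the entries of $\boldsymbol{\Phi I\Psi}^{\mathrm T}$ on a set $\Omega$, where $\Phi_{a,a'}=\phi(a-a')$ and $\Psi_{b,b'}=\psi(b-b')$. We consider bandlimited kernels
$$\phi(a)=\sum_{|k|\le m}\phi_ke^{\mathrm j\pi ka/n_1},\qquad \psi(b)=\sum_{|k|\le m}\psi_ke^{\mathrm j\pi kb/n_2},\tag{7}$$
with all $\phi_k,\psi_k\ne0$. The set $\Omega$ is the product of any $2m+1$ rows and any $2m+1$ columns, for instance uniformly spaced ones.

**Theorem 4.** *Let $\boldsymbol I$ be a nonzero binary image, and suppose that $\ell+4\sqrt r\le m<d_\nu\le n_\nu/2$ for $\nu=1,2$. Among binary images with the same noiseless samples under (7), $\boldsymbol I$ is the unique minimizer of the rank $\varrho$ of Theorem 1. It can be computed with polynomially many exact arithmetic operations.*

For the least admissible bandwidth $m$, the number of samples is $\mathcal O(r+\ell^2)$. This is $\mathcal O(r)$ for the shapes of Corollary 1. The guarantee concerns the rank program [1, (15)], rather than its nuclear norm relaxation.

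## V. Conclusion

We showed that, for windows up to half the image size, the Hankel rank of a binary shape is the cover number of its edges, up to an error of optimal order. On odd grids with the centered DFT, the same description holds up to a constant for all rational-valued arrays and cubic windows. We have not bounded the nonzero singular values from below, so the results make no claim about numerical rank or noise.

## Appendix A: Proof of Theorem 1

We use the theorem of Beukers and Smyth [6] in the following form.

**(BS)** *An irreducible polynomial in $\mathbb C[z,w]$ of bidegree $(\alpha,\beta)$ that does not define a rational line vanishes at no more than $22\alpha\beta$ torsion points.*

We also use that $h_Z(e_1,e_2)$ is concave in each argument, with value zero when that argument is zero. Indeed, if $U_e$ is the restriction of $V_{(e,e_2)}$ to $Z$, multiplication by $z$ maps $U_e/U_{e-1}$ onto $U_{e+1}/U_e$.

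The first lemma is a bidegree analogue of the strict decrease of Hilbert function differences for plane point sets [11].

**Lemma 1.** *Let $Z$ be finite, and put $h=h_Z(e_1,e_2)$. Suppose that $K_Z(e_1,e_2)$ is nonzero and has no nonconstant common factor. Then*
$$|Z|=h_Z\big(e_1,e_2+\lfloor h/e_1\rfloor\big)\le h+\frac{h^2}{e_1e_2}.$$

*Proof.* Let $\mathbb F=\mathbb C(z)$. For $s\ge e_2$, put $\delta_s=h_Z(e_1,s)-h_Z(e_1-1,s)$, and let $W_s\subset\mathbb F[w]$ be the $\mathbb F$-span of $K_Z(e_1,s)$.

*Step 1: $\dim_{\mathbb F}W_s=s-\delta_s$.* For $0\le i<e_1$, let $\Lambda_i\subset\mathbb C[w]$ consist of the coefficients of $z^i$ in the members of $K_Z(i+1,s)$. These spaces increase with $i$, and the last has dimension $s-\delta_s$. Choose a basis adapted to this chain, and lift each basis vector at the first level where it appears. The lifts generate $K_Z(e_1,s)$ over $\mathbb C[z]$, by successive cancellation of top terms. They are independent over $\mathbb F$, since their leading coefficients are independent over $\mathbb C$.

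*Step 2: if $\delta_s>0$, then $\delta_{s+1}<\delta_s$.* Write $W=W_s$ and $k=\dim W$, so that $1\le k<s$. Since $W+wW\subset W_{s+1}$, it suffices to show that $\dim(W+wW)\ge k+2$.

Otherwise, $W'=\{f\in W:wf\in W\}$ is a hyperplane of $W$. Take a linear functional $\lambda$ on $\mathbb F[w]$ whose kernel in $W$ is $W'$. Some nonzero $g\in W$ satisfies the $k-1$ conditions $\lambda(w^ig)=0$, $0\le i\le k-2$. By induction, $g,wg,\dots,w^{k-1}g$ lie in $W$, and so they span it.

By Gauss's lemma and the hypothesis, $g$ has degree zero in $w$. All members of $K_Z(e_1,s)$ then have degree at most $s-2$ in $w$. This nonzero finite-dimensional space is therefore closed under multiplication by $w$, which is impossible.

*Step 3.* Concavity gives $\delta_{e_2}\le h/e_1$. Hence $\delta_s=0$ for some $s$ with $e_2\le s\le e_2+\lfloor h/e_1\rfloor$. By concavity again, $h_Z(e,s)=h_Z(e_1,s)$ for all $e\ge e_1$.

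Each fiber $z=z_0$ contains fewer than $e_2$ points of $Z$, since otherwise $z-z_0$ would be a common factor. Interpolation fiber by fiber thus gives $h_Z(e,s)=|Z|$ for large $e$. We conclude that $|Z|=h_Z(e_1,s)$. Monotonicity and concavity in the second argument finish the proof. ∎

**Lemma 2.** *For any finite set $S$ of torsion points in the plane, $h=h_S(\boldsymbol d)$ satisfies $\kappa\le h+23h^2/(d_1d_2)$.*

*Proof.* Put $M=d_1d_2$. We may assume $h<M$. Let $g$ be the greatest common divisor of $K_S(\boldsymbol d)$, and let $(\alpha,\beta)$ be its bidegree. Set
$$\boldsymbol e=(d_1-\alpha,d_2-\beta),\qquad Z=S\setminus\{g=0\}.$$
Then $K_S(\boldsymbol d)=gK_Z(\boldsymbol e)$, so Lemma 1 applies to $Z$. Moreover,
$$h=\mu+h',\qquad \mu=M-e_1e_2=\alpha d_2+\beta d_1-\alpha\beta,\qquad h'=h_Z(\boldsymbol e).$$
Since $\mu\ge\alpha d_2$ and $\mu\ge\beta d_1$, we have $\alpha\beta\le\mu^2/M$. Also, $h'/(e_1e_2)=(h-\mu)/(M-\mu)\le h/M$.

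We cover $S$ by the rational lines contained in $\{g=0\}$ and by single points. By (4), the lines cost at most $\alpha d_2+\beta d_1=\mu+\alpha\beta$. By (BS), the other factors of $g$ account for at most $22\alpha\beta$ points. By Lemma 1, $|Z|\le h'+h'h/M$. Therefore
$$\kappa\le\mu+h'+\frac{23\mu^2+h'h}{M}\le h+\frac{23h^2}{M}.\qquad∎$$

**Lemma 3.** *Let $x=\mathcal W(\boldsymbol I)$, and use the standard DFT with $d_\nu\le n_\nu/2$.*

*(i) If $h_S(\boldsymbol d)<d_1d_2$, then $\varrho=h_S(\boldsymbol d)$.*

*(ii) If $h_S(\boldsymbol d)=d_1d_2$ and $\boldsymbol I$ is binary, then*
$$\varrho\ge d_1d_2-2d_2(d_1-n_1/3)_+\ge d_1d_2/3 .$$

*Proof.* Let $A_\nu$ and $B_\nu=-A_\nu$ be the first and second halves of the $\nu$th axis of $G$. Let $f$ satisfy (2), and expand $xf$ in the monomials $t^k$ with $0\le k_\nu<2n_\nu$. By (2), every monomial that occurs has $1\le k_1<d_1$ or $1\le k_2<d_2$. Thus $xf=Y_1+Y_2$, where each $Y_1(\cdot,w)$ lies in the span of $z,\dots,z^{d_1-1}$, and each $Y_2(z,\cdot)$ lies in the span of $w,\dots,w^{d_2-1}$.

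On $A_1\times B_2$, we have $Y_1=-Y_2$. This function has low degree in each variable separately, so it is the restriction of some $\gamma_1\in V_{\boldsymbol d}$. Since $d_\nu\le n_\nu$, it follows that $Y_1=\gamma_1$ whenever $w\in B_2$, and $Y_2=-\gamma_1$ whenever $z\in A_1$. In the same way, the block $B_1\times A_2$ gives $\gamma_2\in V_{\boldsymbol d}$ with $Y_1=\gamma_2$ for $w\in A_2$ and $Y_2=-\gamma_2$ for $z\in B_1$. Hence $\gamma=\gamma_2-\gamma_1$ satisfies
$$xf=\gamma\ \text{ on }A_1\times A_2,\qquad xf=-\gamma\ \text{ on }B_1\times B_2.\tag{8}$$
The polynomial $\gamma$ is determined by (8) and depends linearly on $f$.

(i) Take a nonzero $g\in K_S(\boldsymbol d)$. Then $g\gamma$ vanishes on $A_1\times A_2$ and has degrees less than $n_1$ and $n_2$. Thus $\gamma=0$ and $xf=0$, so the left null space is $K_S(\boldsymbol d)$.

(ii) We claim that $f=0$ if both $f$ and $\gamma$ have degree less than $n_1/3$ in $z$. Since $x\in\{0,\pm1\}$, the polynomial $\gamma(\gamma-f)(\gamma+f)$ vanishes on both diagonal blocks. It thus has $n_1$ zeros for each of $2n_2$ values of $w$. Its degrees are less than $n_1$ and $2n_2$, so it is zero.

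If $\gamma=0$, then $f\in K_S(\boldsymbol d)=\{0\}$. If $\gamma=\pm f\neq0$, choose $t\in A_1\times A_2$ with $f(t)f(-t)\ne0$, which is possible because $2d_\nu\le n_\nu$. Then (8) gives $x(t)x(-t)=-1$. However, these two values are $I[a,b]-I[a+1,b]$ and $I[a,b]-I[a,b+1]$ for the same pixel, and they cannot have opposite signs in a binary image. This proves the claim.

The dimension of the left null space is therefore at most the number of coefficients of $f$ and $\gamma$ with $z$-exponent at least $n_1/3$. This number is at most $2d_2(d_1-n_1/3)_+\le 2d_1d_2/3$. ∎

The first inequality in (6) is part of (5). In case (i), the second is Lemma 2. In case (ii), $\varrho\ge d_1d_2/3$ gives $\kappa\le d_1d_2\le\varrho+6\varrho^2/(d_1d_2)$. This proves Theorem 1. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* If $h_S(m)=r$, then $r\le m^2$ and $|S\cap L|\le h_L(m)$ for every rational line $L$. With (4), this gives the lower bound.

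For the upper bound, put
$$s=\lfloor\sqrt r\rfloor,\qquad \tau=\lfloor\max\{\ell,2.35\sqrt r\}\rfloor+1,\qquad e=s+\tau.$$
Since $(s+1)^2>r$, there is a nonzero $f_0\in K_S(s+1)$. Let $g$ be an irreducible factor of $f_0$ of bidegree $(\alpha,\beta)$, and let $S_g=S\cap\{g=0\}$. Then $|S_g|<\tau(\alpha+\beta)$. For a rational line, this follows from the definition of $\ell$. Otherwise, (BS) gives
$$|S_g|\le\min\{22\alpha\beta,r\}\le\sqrt{22\alpha\beta r}\le2.35\sqrt r\,(\alpha+\beta).$$

The members of $V_{(\tau+\alpha,\tau+\beta)}$ vanishing on $S_g$ thus form a space of dimension greater than $\tau^2$. The multiples of $g$ form a space of dimension $\tau^2$, so some such member $v$ is not divisible by $g$. Let $u$ be $f_0$ with all factors $g$ removed. Then $uv\in K_S(e)$, and $g$ does not divide $uv$.

Hence $K_S(e)$ has no nonconstant common factor. By Lemma 1 and $\ell\ge1$,
$$m^*\le e+r/e\le\max\{\ell,2.35\sqrt r\}+1+1.43\sqrt r\le\ell+4\sqrt r.$$
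The last assertion follows from Lemma 3(i). ∎

*Proof of Corollary 1.* For large $n$, each row or column that meets the shape contributes two edge pixels, so $r=\Theta(n)$.

In either block, the edge pixels lie within distance one of the boundary of $n\mathcal B$. A straight line meets this neighborhood in at most two segments. Each segment lies in a cap of depth two of the outer parallel body. The radii of curvature of this body are $\mathcal O(n)$, so each segment has length $\mathcal O(\sqrt n)$.

In each block, the pixels of a rational line of height $H$ lie on at most $H$ straight lines, along which they are at least $H/\sqrt2$ apart. The rational line therefore contains $\mathcal O(H+\sqrt n)$ edge pixels, and $\ell=\mathcal O(\sqrt n)$. Theorem 2 now gives the case $d\ge C\sqrt n$.

By (BS), a nonzero member of $V_d$ vanishes at no more than $2d\ell+22d^2$ points of $S$. This is less than $r$ if $d\le c\sqrt n$ and $c$ is small. Then $h_S(d)=d^2$ and $d\le n/3$, so Lemma 3(ii) gives $\varrho=d^2$. ∎

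## Appendix C: Proof of Theorem 3

### A. Part (a)

The Hankel matrix has entries in the cyclotomic field $\mathbb K$ generated by the coordinates of $G$. It therefore suffices to show that $xf=0$ for every solution $f$ of (2) with coefficients in $\mathbb K$.

Since the $N_\nu$ are odd, squaring permutes $G$. Put $X(u)=x(u^2)$ and $Q_1(u)=f(u^2)$, and expand functions on $G$ in the monomials $u^k$ with $0\le k_\nu<N_\nu$. Equation (2) says that $u^{-2l}$ does not occur in $XQ_1$. As $l_\nu$ ranges over the column indices, $-2l_\nu$ takes every residue modulo $N_\nu$ except $1,3,\dots,2d_\nu-3$. Hence every monomial of $XQ_1$ has some odd exponent $k_\nu\le2(d_\nu-1)$.

As in [6], we use the automorphism $\sigma$ of $\mathbb K$ that squares the roots of unity of odd order. Applied to the values of a function $G\to\mathbb K$, it acts by
$$\sigma\Big(\sum_k y_ku^k\Big)=\sum_k\sigma(y_k)u^{2k},$$
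and it fixes $X$. Define
$$Q_{s+1}=Q_s\,\sigma(Q_s),\qquad b_{s,\nu}=2\cdot3^{s-1}(d_\nu-1).$$
For $s\le D+1$, we have $b_{s,\nu}<N_\nu$. The function $Q_s$ has the same zeros on $G$ as $Q_1$, and its exponents are even and bounded by $b_{s,\nu}$.

We claim that, for $s\le D+1$, every monomial of $XQ_s$ satisfies $k_\nu\le b_{s,\nu}$ for at least $s$ indices $\nu$, and that one of these exponents is odd. The case $s=1$ was shown above. For the induction step, write the same function in two ways:
$$XQ_{s+1}=(XQ_s)\,\sigma(Q_s)=\sigma(XQ_s)\,Q_s .$$
By the first product, every monomial has an odd exponent $k_\nu\le b_{s+1,\nu}$. By the second, it has at least $s$ even exponents $k_\nu\le b_{s+1,\nu}$. No reduction modulo $N_\nu$ occurs in these coordinates, so they are $s+1$ distinct coordinates. This proves the claim.

For $s=D+1$, no monomial can have this property. Thus $XQ_{D+1}=0$, and so $xf=0$. For $D=2$, (6) now follows from (5) and Lemma 2. ∎

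### B. Part (b)

Here $C$ denotes constants that depend only on $D$. Part (a) applies to the window $d'=\lceil d/3^{D+1}\rceil$. Each column index for $d'$ is a column index for $d$ plus a shift in $\{0,d-d'\}^D$. Moving this shift to the row index splits the Hankel matrix for $d'$ into at most $2^D$ submatrices of the one for $d$. With (1), we obtain
$$h_S(d)\le C\,h_S(d')\le C\varrho .$$

It remains to prove that $\kappa\le Ch_S(d)$. This step combines three known results with the descent argument of Amoroso and Viada [12]. Let $H(Y;e)$ be the dimension of the restriction to $Y$ of the polynomials of total degree at most $e$. Say that $Y$ is *$\delta$-defined* if it is a union of irreducible components of the zero set, in the torus, of some polynomials of degree at most $\delta$. For $Y$ of pure dimension $k$, we use the following facts [13, Theorems 2.4, 2.5 and 3.4].

- **(F1)** (Chardin) $H(Y;e)\le\binom{e+k}{k}\deg Y$.
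- **(F2)** (Chardin and Philippon) If $Y$ is $\delta$-defined and $e>e_0=(D-k)(\delta-1)$, then $H(Y;e)\ge\binom{e-e_0+k}{k}\deg Y$.
- **(F3)** (Martínez) If $Y$ is irreducible, $\delta$-defined and not a rational flat, then some polynomial of degree at most $\theta\delta$ vanishes on the torsion points of $Y$ but not on $Y$. Here $\theta\ge1$ is an integer depending only on $D$.

We may assume that $K_S(d)\ne0$. Let $Z$ be its zero set in the torus, and put $\delta=Dd$. Then $h_Z(d)=h_S(d)$. Give an irreducible variety $Y$ the *weight* $d^{\dim Y}\deg Y$. For each $k$, apply (F2) with $e=D\delta+d$ to the union of the $k$-dimensional components of $Z$. With (1), this shows that the components of $Z$ have total weight at most $Ch_Z(e+1)\le Ch_S(d)$.

Every irreducible subvariety $Y\subset Z$ satisfies one of the following alternatives:

1. Some polynomial of degree at most $\theta^{D+1}\delta$ vanishes on the torsion points of $Y$ but not on $Y$.
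2. Some rational flat $T$ satisfies $Y\subset T\subset Z$.

Indeed, suppose that the first fails. For $0\le i\le D+1$, let $Z_i\subset Z$ be the zero set of all polynomials of degree at most $\theta^i\delta$ that vanish on $Y$. The largest dimension of a component of $Z_i$ containing $Y$ is nonincreasing in $i$. Hence some $Z_i$ and $Z_{i+1}$ share a component $T\supset Y$. If $T$ were not a rational flat, the polynomial given by (F3) would vanish on the torsion points of $Y$, hence on $Y$, and hence on $Z_{i+1}\supset T$. This is a contradiction.

We now maintain a finite list of irreducible subvarieties of $Z$ that covers its torsion points, starting with its components. For $k=D-1,\dots,0$, we treat each $k$-dimensional member $Y$ that is not a rational flat.

Under the first alternative, replace $Y$ by the components of its intersection with the zero set of the polynomial. By Bézout's inequality, their total weight is at most $C$ times that of $Y$. Under the second alternative, the torsion points of $T$ are Zariski dense in $T$. Thus $T$ lies in a member of the list of dimension greater than $k$, and we delete $Y$.

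After $D$ rounds, the list consists of rational flats that cover $S$ and have total weight at most $Ch_S(d)$. By (F1), the cost of each flat is at most $C$ times its weight. ∎

## Appendix D: Proof of Theorem 4

Put $\omega_\nu=e^{-\mathrm j\pi/n_\nu}$. By inverting two Vandermonde matrices, the samples of an image $\boldsymbol X$ determine
$$M[k]=\sum_{a,b}X[a,b]\,\omega_1^{ak_1}\omega_2^{bk_2},\qquad |k_1|,|k_2|\le m.$$
Define
$$E_1[k]=(1-\omega_1^{-k_1})M[k],\qquad E_2[k]=(-1)^{k_1+k_2}(1-\omega_2^{-k_2})M[k].$$
These are the DFTs of the two blocks of $\mathcal W(\boldsymbol X)$, apart from boundary terms supported on $z=\omega_1^{-1}$ and $w=-\omega_2^{-1}$, respectively.

To remove the boundary terms, let $y_{\boldsymbol X}$ be $\mathcal W(\boldsymbol X)$ with its first block multiplied by $z-\omega_1^{-1}$ and its second by $w+\omega_2^{-1}$. These factors do not vanish on their blocks. Thus $y_{\boldsymbol X}$ has the same support as $\mathcal W(\boldsymbol X)$ and determines $\boldsymbol X$. For $-m\le k_1,k_2<m$, the samples give
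$$\hat y_{\boldsymbol X}[k]=E_1[k+(1,0)]-\omega_1^{-1}E_1[k]+E_2[k+(0,1)]+\omega_2^{-1}E_2[k].$$

We now follow Prony's method [10]. Form the known matrix $\boldsymbol T=(\hat y_{\boldsymbol I}[k+l])$, where $0\le k_\nu\le m$ and $-m\le l_\nu<0$. Theorem 2 gives $h_S(m)=r$, so the left null space of $\boldsymbol T$ is $K_S(m+1)$.

The common zeros of this space are exactly $S$. Indeed, for $t\notin S$, take an affine function $\lambda$ that vanishes at $t$ and nowhere on $S$, and take $g\in V_m$ equal to $1/\lambda$ on $S$. Then $1-\lambda g$ lies in $K_S(m+1)$ and equals one at $t$. We therefore find $S$ by evaluating a null space basis on $G$. A linear system of full column rank then gives $y_{\boldsymbol I}$, and hence $\boldsymbol I$.

Finally, let $\boldsymbol X$ be a binary image with the same samples, with edge set $S'$, and with Hankel rank at most that of $\boldsymbol I$. This rank is at most $r<d_1d_2/3$. Lemma 3 therefore gives
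$$h_{S'}(m+1)\le h_{S'}(\boldsymbol d)\le r.$$
Since $\boldsymbol X$ produces the same matrix $\boldsymbol T$, we have $K_{S'}(m+1)\subset K_S(m+1)$. The larger space has codimension $r$, so the two are equal, and $S'\subset S$. The same linear system now gives $y_{\boldsymbol X}=y_{\boldsymbol I}$, so $\boldsymbol X=\boldsymbol I$. ∎

## References

[1] S. Razavikia, A. Amini, and S. Daei, "Reconstruction of binary shapes from blurred images via Hankel-structured low-rank matrix recovery," *IEEE Transactions on Image Processing*, vol. 29, 2020.

[2] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Transactions on Information Theory*, vol. 60, no. 10, 2014.

[3] K. H. Jin, D. Lee, and J. C. Ye, "A general framework for compressed sensing and parallel MRI using annihilating filter based low-rank Hankel matrix," *IEEE Transactions on Computational Imaging*, vol. 2, no. 4, pp. 480–495, 2016.

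[4] G. Ongie and M. Jacob, "Off-the-grid recovery of piecewise constant images from few Fourier samples," *SIAM Journal on Imaging Sciences*, vol. 9, no. 3, pp. 1004–1041, 2016.

[5] G. Ongie, S. Biswas, and M. Jacob, "Convex recovery of continuous domain piecewise constant images from nonuniform Fourier samples," *IEEE Transactions on Signal Processing*, vol. 66, no. 1, pp. 236–250, 2018.

[6] F. Beukers and C. J. Smyth, "Cyclotomic points on curves," in *Number Theory for the Millennium I*. A K Peters, 2002, pp. 67–85.

[7] A. Cohen, "Fractal uncertainty for discrete two-dimensional Cantor sets," *Analysis & PDE*, vol. 18, 2025.

[8] Z. Li and H. Zhang, "Discrete FUP for Cantor sets in higher dimension," arXiv:2612.01951, 2026.

[9] H. W. Levinson, V. Markel, and N. Triantafillou, "Inversion of band-limited discrete Fourier transforms of binary images: Uniqueness and algorithms," *SIAM Journal on Imaging Sciences*, vol. 16, 2023.

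[10] S. Kunis, T. Peter, T. Römer, and U. von der Ohe, "A multivariate generalization of Prony's method," *Linear Algebra and its Applications*, vol. 490, pp. 31–47, 2016.

[11] E. D. Davis, "Complete intersections of codimension 2 in $\mathbb P^r$: The Bezout–Jacobi–Segre theorem revisited," *Rendiconti del Seminario Matematico, Università e Politecnico di Torino*, vol. 43, 1985.

[12] F. Amoroso and E. Viada, "Small points on subvarieties of a torus," *Duke Mathematical Journal*, vol. 150, no. 3, pp. 407–442, 2009.

[13] C. Martínez, "The number of maximal torsion cosets in subvarieties of tori," *Journal für die reine und angewandte Mathematik*, vol. 755, 2019. Theorem numbers refer to arXiv:1509.05898.
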